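# AdaGC Revisited: A Short Convergence Proof via Second-Moment Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGC (Wang et al., 2025) clips each tensor's gradient before passing it to Adam. Its convergence theorem gives the rate $\mathbb E\|\nabla f(\theta_\tau)\|^2=\mathcal O(1/\sqrt T)$, through five lemmas, a surrogate second moment and five remainder terms. We derive this rate from one descent inequality and one stopping time. Under the theorem's assumptions, Adam's denominator stays close to $\epsilon$ as long as the accumulated squared gradient is small, and that is the very quantity to be bounded. The proof removes the restriction $\beta_1<\sqrt{\beta_2}$, gives a dimension-free constant, and avoids an unjustified step of the original argument. The relative-noise assumption is printed for the whole gradient, but the original proof applies it to each tensor. We also apply it to each tensor, and we show by a two-dimensional example that the theorem is false under the whole-gradient reading.

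## 1. Introduction

Analyzing Adam with per-tensor clipping raises two difficulties: (i) the preconditioner depends on the gradient that it multiplies, and (ii) clipping biases that gradient. Wang et al. (2025) treat the first by comparing the second moment with its conditional mean. They treat the second by assuming that the clipping coefficients are bounded below and that the noise is smaller than the true gradient.

We observe that the noise assumption also disposes of the first difficulty. Together with $\beta_2=1-\mathcal O(1/T)$, it bounds the second moment by a multiple of the average squared gradient norm. We can therefore compare the preconditioner with a constant, and no decorrelation is needed. This note makes three contributions:

- **A one-lemma proof:** We obtain the $\mathcal O(1/\sqrt T)$ rate from a pathwise inequality, taking expectations only at the end (Section 5).
- **A wider parameter range:** The result holds for every $\beta_1<1$, and its constant involves neither the dimension nor the noise ratio.
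- **The role of tensor-wise noise:** With a noise bound on the whole gradient alone, the rate survives if the clipping coefficients are at least $1/3$. In general, AdaGC can then fail to converge (Appendix A).

**Table 1.** Comparison of the two convergence arguments.

| | Wang et al. (2025) | This note |
|---|---|---|
| Lemmas | five | one |
| Reference preconditioner | built from $\mathbb E_t v_t$ | the constant $1/\epsilon$ |
| Preconditioner remainders | five | one |
| Momentum range | $\beta_1<\sqrt{\beta_2}$ | $\beta_1<1$ |
| Dimension in the constant | $\sqrt{G^2+\epsilon d}$ | none |

## 2. Related Work

**Convergence of Adam:** The only earlier argument for the AdaGC theorem that we know is that of Wang et al. (2025), whose scheme is close to those of Zou et al. (2019) and Chen et al. (2022). Défossez et al. (2022) give a simple proof for unbiased gradients, also using a surrogate second moment. Like them, we unroll the momentum and compare past and present gradients by smoothness. Stopping times appear in the Adam analyses of Li et al. (2023) and Jin et al. (2024), and the latter also stop one step before a predictable exit. Wang et al. (2023) exploit noise proportional to the gradient in their analysis of AdaGrad. It is well known that Adam resembles momentum SGD when $\epsilon$ dominates the denominator (Choi et al., 2019). Our point is that the AdaGC assumptions force this regime for every fixed $\epsilon>0$ as $T$ grows.

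**Clipping bias and alignment:** Chen et al. (2020) and Koloskova et al. (2023) show that clipping skewed noise can prevent convergence. Our counterexample adapts this mechanism to AdaGC's moving thresholds. Descent under a general diagonal preconditioner can be secured by sign conditions on each coordinate (De et al., 2018), or by an alignment condition tied to the preconditioner's condition number (Zhu & Huang, 2026). We need neither.

## 3. Motivation: From a Random Preconditioner to a Constant One

The original analysis bounds each clipping coefficient from below inside a *preconditioned* inner product of the true and stochastic gradients (Wang et al., 2025, Lemma G.9). This requires that product to be nonnegative, but the noise assumption controls only the Euclidean product. For example, $u=(3,1)$ and $g=(3,-1)$ satisfy $\|g-u\|<\|u\|$, yet their inner product with weights $(1,10)$ is $-1$.

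We therefore work with the Euclidean product and follow two principles. *(1) Self-bounding:* the preconditioner is nearly constant while $Q_n=\sum_{t\le n}\|\nabla f(\theta_t)\|^2$ stays below a small multiple of $T$. *(2) Stopping:* since $Q_T=\mathcal O(T)$ on every run, stopping at that level loses only a constant factor.

## 4. Methodology: Adam with AdaGC

### 4.1. Preliminaries

**Notations.** The coordinates of $\mathbb R^d$ are partitioned into tensors, and a subscript $i$ selects a tensor. Products, quotients and square roots of vectors are taken coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm. We write $u_t=\nabla f(\theta_t)$, and $g_t$ for its stochastic estimate. The symbol $\mathbb E_t$ denotes expectation given the history before $g_t$ is drawn.

### 4.2. The Iteration

We study the recursion analyzed in Appendix G of Wang et al. (2025). Fix $\theta_1$, $\epsilon>0$ and $m_0=v_0=0$, and set

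$$
\begin{aligned}
\hat g_{t,i}&=h_{t,i}\,g_{t,i}, & m_t&=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2, & \theta_{t+1}&=\theta_t-\frac{\alpha}{\sqrt T}\,\frac{m_t}{\sqrt{v_t}+\epsilon}.
\end{aligned}
\tag{1}
$$

Here $\alpha>0$ and $\beta_1,\beta_2\in[0,1)$, with $1-\beta_2\le\beta/T$ for a constant $\beta>0$. The clipping coefficients $h_{t,i}\le1$ may depend on $g_t$ and on the past in any way. AdaGC's particular rule is needed only in Appendix A.

## 5. Convergence Analysis and Proof

Our goal is the following statement, which Theorem 5.8 makes explicit.

**Theorem 5.1.** *Under Assumptions 5.2–5.5, if $\tau$ is uniform on $\{1,\dots,T\}$ and independent of the run, then the iteration (1) satisfies $\mathbb E\|\nabla f(\theta_\tau)\|^2=\mathcal O(1/\sqrt T)$.*

**Assumption 5.2.** We have $f\ge\underline f$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 5.3.** For all $t$, $\mathbb E_tg_t=u_t$ and $\|g_t\|\le G$.

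**Assumption 5.4.** For all $t$ and $i$, $h_{t,i}\ge h_0>0$.

**Assumption 5.5.** For some $p<1$ and all $t$ and $i$, $\|g_{t,i}-u_{t,i}\|\le p\|u_{t,i}\|$.

*Remark 5.6.* These are the four assumptions of Wang et al. (2025). They print the last one without the index $i$ and use it with the index, in the first display of the proof of their Lemma G.9. Appendix A shows that the index cannot be dropped. The assumptions immediately give

$$
\|u_t\|,\ \|\hat g_t\|,\ \|m_t\|\le G,\qquad \|\hat g_t\|\le2\|u_t\|,\qquad \langle u_{t,i},g_{t,i}\rangle\ge0.
\tag{2}
$$

**Lemma 5.7.** *Let $Q_n=\sum_{t=1}^n\|u_t\|^2$. Almost surely, for all $0\le n\le T$,*

$$
\sum_{t=1}^n\langle u_t,\hat g_t\rangle\le B\sqrt T+\frac4\epsilon\sqrt{\frac{\beta Q_n}{T}}\;Q_n,
\quad\text{where}\quad
B=\frac{\epsilon\,(f(\theta_1)-\underline f)}{\alpha}+\frac{G^2}{1-\beta_1}\Big(1+\frac{\alpha L}{\epsilon}\Big).
$$

*Proof.* Put $\eta=\alpha/(\epsilon\sqrt T)$ and $P_t=\epsilon/(\sqrt{v_t}+\epsilon)$, so that $\theta_{t+1}=\theta_t-\eta P_tm_t$. The entries of $P_t$ lie in $(0,1]$, so each step has length at most $\eta G$. Smoothness gives $f(\theta_{t+1})\le f(\theta_t)-\eta\langle u_t,P_tm_t\rangle+L\eta^2G^2/2$. Summing over $t$,

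$$
\sum_{t=1}^n\langle u_t,P_tm_t\rangle\le\frac{f(\theta_1)-\underline f}{\eta}+\frac{L\eta G^2T}{2}.
\tag{3}
$$

For $t\le n$, each entry of $v_t$ is at most $(\beta/T)\sum_{s\le t}\|\hat g_s\|^2\le4\beta Q_n/T$. Each entry of $1-P_t$ therefore lies in $[0,\rho]$, where $\rho=(2/\epsilon)\sqrt{\beta Q_n/T}$. Hence, for $s\le t\le n$,

$$
\begin{aligned}
\langle u_t,P_t\hat g_s\rangle
&=\langle u_s,\hat g_s\rangle-\langle u_s,(1-P_t)\hat g_s\rangle+\langle u_t-u_s,P_t\hat g_s\rangle\\
&\ge\langle u_s,\hat g_s\rangle-2\rho\|u_s\|^2-L\eta G^2(t-s).
\end{aligned}
$$

Now $m_t=\sum_{s\le t}w_{t-s}\hat g_s$ with $w_j=(1-\beta_1)\beta_1^j$. These weights satisfy

$$
\sum_{t=s}^nw_{t-s}=1-\beta_1^{\,n-s+1},\qquad \sum_{j\ge0}jw_j=\sum_{j\ge1}\beta_1^j=\frac{\beta_1}{1-\beta_1}.
$$

Multiply the preceding inequality by $w_{t-s}$ and sum over $1\le s\le t\le n$. Since $\langle u_s,\hat g_s\rangle\le G^2$, we get

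$$
\sum_{t=1}^n\langle u_t,P_tm_t\rangle\ge\sum_{s=1}^n\langle u_s,\hat g_s\rangle-2\rho Q_n-\frac{\beta_1G^2}{1-\beta_1}(1+L\eta T).
\tag{4}
$$

Comparing (3) and (4), and using $T\ge1$, proves the lemma. ∎

**Theorem 5.8.** *In the setting of Theorem 5.1, with $B$ as in Lemma 5.7, for every $T\ge1$,*

$$
\mathbb E\|\nabla f(\theta_\tau)\|^2\le\frac{C}{\sqrt T},
\qquad
C=\frac{3B}{h_0}\max\Big\{1,\ \frac{64\beta G^2}{h_0^2\epsilon^2}\Big\}.
$$

*Proof.* The products $\langle u_{t,i},g_{t,i}\rangle$ are nonnegative by (2), so $\langle u_t,\hat g_t\rangle\ge h_0\langle u_t,g_t\rangle$. Thus

$$
\mathbb E_t\langle u_t,\hat g_t\rangle\ge h_0\|u_t\|^2.
\tag{5}
$$

Let $\delta=h_0^2\epsilon^2/(64\beta)$, and let $N$ be the largest $n\in\{0,\dots,T\}$ with $Q_n\le\delta T$. The event $\{t\le N\}=\{Q_t\le\delta T\}$ is determined before $g_t$ is drawn. So (5), followed by Lemma 5.7 at $n=N$, gives

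$$
h_0\,\mathbb EQ_N\le\mathbb E\sum_{t=1}^N\langle u_t,\hat g_t\rangle\le B\sqrt T+\frac{h_0}{2}\,\mathbb EQ_N.
$$

Hence $\mathbb EQ_N\le2B\sqrt T/h_0$.

If $N<T$, then $Q_N+G^2\ge Q_{N+1}>\delta T$, whereas $Q_T\le G^2T$. If $N=T$, then $Q_T=Q_N$. In both cases,

$$
Q_T\le\max\{1,G^2/\delta\}\,(Q_N+G^2).
$$

Take expectations, use $G^2\le B\sqrt T/h_0$, and divide by $T$. ∎

## 6. Limitations and Future Work

Like the original analysis, ours concerns the recursion (1). This omits the bias correction and weight decay of the AdamW implementation, and we make no claim about that variant.

Our constant differs from the one printed by Wang et al. (2025), whose last step omits a factor $2/((1-\beta_1)h_0)$. We do not claim that ours is smaller in every regime. Both grow like $\epsilon^{-3}$ as $\epsilon\to0$, and ours grows like $h_0^{-3}$ as $h_0\to0$. A bound that is informative at practical values of $\epsilon$ would be of interest.

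## 7. Conclusion

Under the AdaGC assumptions, Adam's second moment is controlled by the accumulated squared gradient. Stopping before that sum exceeds a small multiple of $T$ reduces the convergence theorem to a descent estimate for momentum SGD with one extra error term. Clipping enters through the alignment inequality (5), which the tensor-wise noise assumption supplies.

## A. Scope of the Theorem: Tensor-Wise and Global Noise Bounds

The proof in Section 5 does not depend on this appendix. Here we replace Assumption 5.5 by its whole-gradient form

$$
\|g_t-u_t\|\le p\|u_t\|,\qquad p<1.
\tag{6}
$$

**Cases that remain covered.** With a single tensor, (6) is Assumption 5.5. With several tensors, Lemma 5.7 still holds, because it uses only the norm bounds in (2). Let $H_t$ be the vector of clipping coefficients, one per coordinate, and let $\bar h=(1+h_0)/2$. Then

$$
\langle u_t,\hat g_t\rangle=\langle u_t,H_tu_t\rangle+\bar h\langle u_t,g_t-u_t\rangle+\langle u_t,(H_t-\bar h)(g_t-u_t)\rangle.
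$$

The middle term has conditional mean zero, so (5) holds with $c=h_0-p(1-h_0)/2$ in place of $h_0$. Theorem 5.8 follows with the same substitution whenever $c>0$. This includes every $p<1$ when $h_0\ge1/3$.

**Failure in general.** We use AdaGC with its default parameters. For $t<100$, it clips the whole gradient at norm $1$ and sets $\gamma_{t,i}=\min_{s\le t}\|\hat g_{s,i}\|$. For $t\ge100$, it sets

$$
h_{t,i}=\min\Big\{1,\frac{1.04\,\gamma_{t-1,i}}{\|g_{t,i}\|}\Big\},\qquad
\gamma_{t,i}=0.99\,\gamma_{t-1,i}+0.01\,\|\hat g_{t,i}\|.
\tag{7}
$$

**Theorem A.1.** *For each $\epsilon>0$ there is a problem with two scalar tensors that satisfies Assumptions 5.2 and 5.3 and condition (6), and has the following property. For all fixed $\alpha,\beta>0$ and $\beta_1\in[0,1)$, the iteration (1) with default AdaGC satisfies Assumption 5.4 with $h_0=1/2000$ for all large $T$, but*

$$
\lim_{T\to\infty}\mathbb E\|\nabla f(\theta_\tau)\|^2=\|\nabla f(\theta_1)\|^2>0.
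$$

*Proof.* **The problem.** Let $\kappa=\min\{\epsilon,1\}/200$, $a=(10,1)$ and $\theta_1=(0,1)$. Define $f(\theta)=\kappa\,\varphi(\langle a,\theta\rangle)$, where $\varphi(z)=e^z$ for $z\le0$ and $\varphi(z)=1+z$ for $z\ge0$. Then $f$ is positive and has a Lipschitz gradient.

Write $z_t=\langle a,\theta_t\rangle$ and $r_t=\varphi'(z_t)=\min\{1,e^{z_t}\}$. Let $g_t=\kappa r_t\xi_t$, where the $\xi_t$ are independent with the following law.

| $\xi_t$ | $(0.01,\,1)$ | $(19.99,\,1)$ | $(10,\,11)$ | $(10,\,-1)$ |
|---|---|---|---|---|
| Probability | $1/8$ | $1/8$ | $1/8$ | $5/8$ |

We have $\mathbb E\xi_t=a$ and $\|\xi_t-a\|\le10$. So Assumption 5.3 and (6) hold with $G=21\kappa$ and $p=10/\sqrt{101}$. Since $G<1$, nothing is clipped before step $100$. With $\eta$ and $P_t$ as in Lemma 5.7, the bound $G\le0.105\,\epsilon$ puts every entry of $P_t$ in $[0.9,1]$.

The smallest possible values of $|\xi_{t,1}|$ and $|\xi_{t,2}|$ are $\ell_1=0.01$ and $\ell_2=1$. They occur with probabilities $\pi_1=1/8$ and $\pi_2=7/8$.

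**The clipping coefficients.** We have $z_1=1$ and $|z_{t+1}-z_t|\le\eta G\|a\|$. For large $T$, it follows that $r_t=1$ for $t\le100$ and that $r_{t+1}\le1.0004\,r_t$ for all $t$. We claim that

$$
1.04\,\gamma_{t-1,i}\ge\kappa\ell_ir_t\qquad(t\ge100).
\tag{8}
$$

This holds at $t=100$, since $\gamma_{99,i}\ge\kappa\ell_i$. If it holds at $t$, then $|\hat g_{t,i}|\ge\kappa\ell_ir_t$, and (7) gives

$$
1.04\,\gamma_{t,i}\ge(0.99+0.0104)\,\kappa\ell_ir_t\ge\kappa\ell_ir_{t+1}.
$$

This proves (8). As $|g_{t,i}|\le20\kappa r_t$, we obtain $h_{t,i}\ge\ell_i/20\ge1/2000$.

**The bias.** Consider an auxiliary run with $g_t=\kappa\xi_t$ for all $t\ge1$. It agrees with the true run as long as $z_t\ge0$. Its clipped gradients do not depend on $T$, and it satisfies (8) with $r_t$ replaced by $1$. For this run, put

$$
x_{t,i}=|\hat g_{t,i}|/\kappa,\qquad \mu_i=\limsup_{n\to\infty}\frac1n\sum_{t\le n}x_{t,i}\le20.
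$$

For $t\ge100$, the clipping rule gives

$$
\mathbb E_tx_{t,i}\le\pi_i\ell_i+1.04\,(1-\pi_i)\,\gamma_{t-1,i}/\kappa.
$$

By (7), the sum $\sum_{t=100}^n(|\hat g_{t,i}|-\gamma_{t-1,i})=100(\gamma_{n,i}-\gamma_{99,i})$ is bounded. Hence the averages of $\gamma_{t-1,i}/\kappa$ also have upper limit $\mu_i$. Averages of bounded martingale differences tend to zero almost surely. Applying this to $x_{t,i}-\mathbb E_tx_{t,i}$ gives $\mu_i\le\pi_i\ell_i+1.04(1-\pi_i)\mu_i$. Therefore, almost surely,

$$
\mu_1\le\frac{0.00125}{0.09}<0.014,\qquad \mu_2\le\frac{0.875}{0.87}<1.01.
$$

By (8), the value $\xi_{s,2}=-1$ is never clipped. So for all $s$ and $t$,

$$
\langle a,P_t\hat g_s\rangle\le\kappa Y_s,\qquad Y_s=10x_{s,1}+x_{s,2}-1.9\cdot\mathbf 1\{\xi_{s,2}=-1\}.
$$

The averages of $Y_s$ almost surely have upper limit at most $0.14+1.01-1.9\cdot\frac58<0$. Thus $W=\sup_{n\ge0}\sum_{s\le n}Y_s$ is nonnegative and almost surely finite, and it does not depend on $T$.

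**Non-convergence.** Unrolling the momentum in the auxiliary run, we find for every $n$ that

$$
1-z_{n+1}=\eta\sum_{s\le t\le n}w_{t-s}\langle a,P_t\hat g_s\rangle\le\eta\kappa\sum_{j=0}^{n-1}w_j\sum_{s\le n-j}Y_s\le\eta\kappa W.
$$

Since $\eta\to0$, the event $\{\eta\kappa W\le1\}$ has probability tending to $1$. On this event $z_t\ge0$ throughout, so the two runs coincide and $\nabla f(\theta_t)=\kappa a$ for all $t\le T$. As $\|\nabla f\|\le\kappa\|a\|$ everywhere, the stated limit follows. ∎
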